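# Crystallisation of Gibbs Posterior Draws under a Dirichlet Process Prior and Wasserstein Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a single draw from the Gibbs posterior with a Dirichlet process prior and the 1-Wasserstein distance to the empirical measure as loss. The prior scatters its atoms independently. In the plane we prove that the atoms of a posterior draw nevertheless arrange themselves locally into the triangular lattice, with honeycomb cells and asymptotically deterministic weights. If the loss has weight $s$, cells and weights deviate from the perfect crystal by exactly the order $(\log s)^{-1/2}$. In every dimension, draws are asymptotically optimal quantisers, and we find the exact constants in the contraction rate and in the Wasserstein small ball probability of the prior. For Pitman–Yor priors with any positive discount, the contraction is faster and crystallisation fails.

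## 1 Introduction

A Gibbs posterior reweights a prior by an exponentiated loss [3]. Mildner [12] recently proved almost sure contraction rates for such measures on arbitrary hypothesis spaces. The principal example there pairs a Dirichlet process with a Wasserstein loss.

A contraction rate bounds the distance from a draw to the truth, but does not say what the draw looks like. In this example the truth may have a density, whereas a prior draw has most of its mass on a few atoms of very unequal size. We determine how the posterior reconciles the two.

### 1.1 The Dirichlet–Wasserstein posterior

Let $X_1,X_2,\dots$ be observables in $K=[0,1]^d$ whose empirical measures $\mathbb P_t$ converge to $\mu$. Let $\Pi_0=\mathrm{DP}(\alpha,G_0)$ with $\alpha>0$, let $s_t\to\infty$, and define
$$\Pi_t(dP)\propto e^{-s_tW_1(P,\mathbb P_t)}\,\Pi_0(dP).\tag{1.1}$$
When the sampling error is small enough, $\Pi_t$ concentrates on $W_1(P,\mu)\lesssim(\log s_t/s_t)^{1/(d+1)}$, by [12, Theorem 3.10].

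### 1.2 The shape of a posterior draw

**Question 1.1.** *How many atoms does a draw from $\Pi_t$ use to approximate $\mu$, where does it put them, and what do they weigh?*

The answer comes from the logarithm in the rate. This logarithm cannot be removed, and it acts on the atoms as a diverging inverse temperature.

### 1.3 Contributions

Our main result is that planar draws crystallise, with matching upper and lower bounds on their distortion (Theorem 3.2, Corollary 3.3). We also obtain the exact contraction radius and number of atoms in every dimension (Theorem 3.1), and sharp prior mass asymptotics (Theorem 3.4). Finally, the Dirichlet process is the only Pitman–Yor process with discount in $[0,1)$ whose posterior crystallises (Theorem 3.5).

### 1.4 Outline of the paper

Sections 2 and 3 give the assumptions and results. Sections 4–6 discuss earlier work, the method and open questions. The proofs occupy Parts I–III.

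## 2 Notation, and standing assumptions

We usually omit the index $t$, and all estimates are for large $s$. Constants $c,C>0$ may change between lines. They depend only on $d$, $\mu$, the prior and any displayed subscripts. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $c\le a/b\le C$.

### 2.1 Quantisation and scales

Suppose $\mu$ has density $f$, and let $e_n=\inf_{|\mathcal X|\le n}\int\operatorname{dist}(y,\mathcal X)\,\mu(dy)$. Zador's theorem [10, Theorem 6.2] states that
$$n^{1/d}e_n\to Q:=q_d\Big(\int f^{d/(d+1)}\Big)^{(d+1)/d},\tag{2.1}$$
where $q_d\in(0,\infty)$ depends only on $d$. Let $\mathsf H$ be a regular hexagon of unit area centred at $0$. Then $q_2=q:=\int_{\mathsf H}|y|\,dy\approx0.3772$; see [8, 10].

Define real numbers $N,\epsilon,\lambda$, depending on $s$, by
$$\epsilon=QN^{-1/d},\qquad \lambda=\log N+\tfrac{d+1}2\log\log N,\qquad s\epsilon=d\lambda N.\tag{2.2}$$
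Any one of $s,N,\epsilon$ can serve as the free parameter, and
$$\lambda\sim\frac d{d+1}\log s,\qquad \epsilon\sim\Big(\frac{d^2Q^d}{d+1}\,\frac{\log s}{s}\Big)^{1/(d+1)}.$$

Put $\tau=s^{-3}$. An atom of $P$ is *visible* if its weight is at least $\tau$. We write $\mathcal X(P)$ for the set of visible atoms, $n(P)$ for their number, and $R(P)=1-P(\mathcal X(P))$ for the remaining mass.

We assume (H1) throughout, and (H2) for the planar results.

**(H1)** $G_0$ has a density bounded above and away from zero on $K$, $\mu$ has a density $f$, and $W_1(\mathbb P_t,\mu)=o(\epsilon_t)$ a.s.

**(H2)** $d=2$, $f$ is Lipschitz and strictly positive on $K$, and $W_1(\mathbb P_t,\mu)=o(\epsilon_t/\lambda_t)$ a.s.

*Remark 2.1.* The observables may be dependent. For i.i.d. observables, the conditions on $\mathbb P_t$ hold whenever $s_t=O(t)$. Indeed, $W_1(\mathbb P_t,\mu)$ is a.s. $O(t^{-1/d}\log t)$ for $d\ge2$, by [9] and the bounded differences inequality. For $d=1$ it is $O(\sqrt{\log\log t/t})$, by the law of the iterated logarithm for empirical distribution functions.

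### 2.2 Distortion in the plane

Under (H2), set
$$\ell=N^{-1/2},\qquad \rho=\frac{Nf^{2/3}}{\int f^{2/3}},\qquad m=\frac f\rho.$$
These will be the spacing scale, the number of atoms per unit area, and the weight of an atom.

Let $V$ be a convex polygon with $0$ in its interior. If $V$ is not a hexagon, put $D(V)=1$. Otherwise put $D(V)=1\wedge r$, where $r$ is the least number such that the vertices of $V$, in cyclic order, lie within $r$ of those of a rotated copy of $\mathsf H$.

For a finite set $\mathcal X$ in the interior of $K$, let $V_x\subset K$ be the Voronoi cell of $x\in\mathcal X$. For $\varrho>0$, put $D_x(\varrho)=1$ if $V_x$ meets $\partial K$, and $D_x(\varrho)=D(\sqrt\varrho\,(V_x-x))$ otherwise. Taking $\mathcal X=\mathcal X(P)$, the *cell distortion* and *weight distortion* of a visible atom are
$$D_x=D_x(\rho(x)),\qquad \omega_x=1\wedge\Big|\frac{P(\{x\})}{m(x)}-1\Big|.$$

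## 3 Main results

### 3.1 Posterior draws are optimal quantisers

**Theorem 3.1.** *For every $\theta>0$, eventually almost surely,*
$$\Pi_t\Big(\Big|\frac{W_1(P,\mu)}{\epsilon}-1\Big|+\Big|\frac{n(P)}N-1\Big|>\theta\Big)\le e^{-c_\theta\lambda N}.$$

Thus the posterior concentrates on a thin Wasserstein shell, and the rate of [12] is attained, including its logarithm. By (2.1), $W_1(P,\mu)/e_{n(P)}\to1$ in posterior probability. To first order, no measure with $n(P)$ atoms approximates $\mu$ better than the draw does.

### 3.2 Crystallisation in the plane

**Theorem 3.2.** *Assume (H2). There is a constant $C$ such that for every $M\ge2$, eventually almost surely, the following hold with $\Pi_t$-probability at least $1-e^{-N}$. We have $R(P)\le1/s$ and*
$$\sum_{x\in\mathcal X(P)}(D_x^2+\omega_x^2)\le\frac{CN}\lambda,\tag{3.1}$$
*and all but at most $CN/\log M$ visible atoms satisfy*
$$\frac1{M\sqrt\lambda}\le D_x\le\frac M{\sqrt\lambda},\qquad \frac1{M\sqrt\lambda}\le\omega_x\le\frac M{\sqrt\lambda}.\tag{3.2}$$

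Let $\mathsf L$ be the triangular lattice whose Voronoi cell is $\mathsf H$.

**Corollary 3.3.** *Assume (H2). Draw $P$ from $\Pi_t$ and then $Y$ from $P$, and magnify $P$ around $Y$:*
$$P^Y=\frac1{m(Y)}\sum_xP(\{x\})\,\delta_{\sqrt{\rho(Y)}\,(x-Y)},$$
*where the sum runs over all atoms. For almost every data sequence, the distance from $P^Y$ to the set of rotations of $\sum_{z\in\mathsf L}\delta_z$ tends to zero in probability, in any metric for vague convergence.*

Neither $\alpha$ nor $G_0$ appears in the limit.

### 3.3 Sharp prior mass

**Theorem 3.4.** *As $\epsilon\downarrow0$,*
$$-\log\Pi_0\big(W_1(P,\mu)\le\epsilon\big)\sim d\,Q^d\,\epsilon^{-d}\log(1/\epsilon).\tag{3.3}$$
*If $d=2$ and $f$ is as in (H2), then with $N=(Q/\epsilon)^2$,*
$$-\log\Pi_0\big(W_1(P,\mu)\le\epsilon\big)=N\log N+\tfrac32N\log\log N+O(N).\tag{3.4}$$

### 3.4 Pitman–Yor posteriors do not crystallise

**Theorem 3.5.** *Assume (H2), and replace $\Pi_0$ in (1.1) by the Pitman–Yor process with discount $\sigma\in(0,1)$, strength $\alpha>-\sigma$ and base measure $G_0$. For all $A\ge1$ and $\theta\in(0,1)$ there is $r>0$ such that, eventually almost surely, the following hold with $\Pi_t$-probability at least $1-e^{-s^{2/3}}$.*

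1. *$W_1(P,\mu)\le Cs^{-1/3}$.*
2. *For every $n$ such that the set $\mathcal X$ of the $n$ heaviest atoms has $P(\mathcal X)\ge\frac12$,*
$$\#\Big\{x\in\mathcal X:\min_{n/A\le\varrho\le An}D_x(\varrho)\le r\Big\}<\theta n.$$

For the Dirichlet process, the first conclusion fails by Theorem 3.1. The second fails at $n=n(P)$, for large $A$ and every $r>0$, by Theorem 3.2.

## 4 Related work, and why it does not answer the question

### 4.1 Prior mass and posterior asymptotics

Extending Nguyen [14, Lemma 5], Mildner [12, Proposition 3.11] bounds the left side of (3.3) above by $C\epsilon^{-d}\log(1/\epsilon)$. That result covers more general spaces and centres, but is one-sided and has an unspecified constant.

On the line, Aurzada and Dereich [2, Example 2.5] obtain the two-sided order $\epsilon^{-1}\log(1/\epsilon)$ for a gamma process with negative drift, in the supremum norm. They also explain such logarithms by counting jumps. Bounding a posterior rate from below through small prior mass is a standard idea; see Castillo [6]. These estimates are too coarse for Theorem 3.2, which requires the normalising constant up to a factor $e^{O(N)}$.

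Ascolani [1] describes the posterior atoms of a Dirichlet process mixture when the true mixing measure has finite support. There the atoms track features of the truth. Here $\mu$ may be uniform, and the lattice is present in neither the prior nor the truth.

### 4.2 Optimal quantisation and crystallisation

The optimality of hexagons is due to L. Fejes Tóth [8], and its stability to G. Fejes Tóth [7] and Gruber [11]. Lemma 8.1 is a cellwise form of this stability, and we claim no novelty for the principle. Combining a cell inequality with Euler's formula is likewise classical; see [13].

Bourne, Peletier and Theil [5] and Bourne and Cristoferi [4] prove crystallisation of minimisers or near-minimisers of $W_2^2$ plus a prescribed penalty on the weights. These results are deterministic. In (1.1) no penalty is prescribed, and a draw has infinitely many atoms. We must derive the penalty from the prior and compare energy with entropy. Theorem 3.5 shows that this comparison can go either way for the same loss.

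## 5 Main ideas, and an outline of the proofs

This section is heuristic. The Dirichlet process gives probability about $1/n!$ to having $n$ comparable atoms. The posterior therefore behaves like a particle system with energy $sW_1(P,\mu)+\lambda n$. Minimising $sQn^{-1/d}+\lambda n$ leads to (2.2).

A visible deformation of one cell then costs energy of order $\lambda$ and gains only bounded entropy. In the plane, each atom has two coordinates and a weight, and each fluctuates on the relative scale $\lambda^{-1/2}$. This gives the coefficient $\frac32$ in (3.4). For a positive discount, $n$ comparable atoms cost only $e^{-O(n)}$, so the temperature stays positive.

Three estimates make this precise. Proposition 8.2 bounds the energy below by the squared distortions. Proposition 9.1 bounds the volume of nearly hexagonal configurations, allowing arbitrary defects, by predicting each regular atom from two neighbours on its left. Proposition 10.2 constructs perturbed honeycombs of matching prior mass.

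## 6 Discussion and open questions

The order we prove is local. We do not know over what distance the orientation of the lattice persists, or whether the fraction of non-hexagonal cells is much smaller than the bound $O(1/\log s)$ from (3.1). For $d\ge3$, Theorem 3.1 connects the shape of a draw to the structure of near-optimal quantisers, which we do not address.

Part I proves the upper bounds, Part II bounds the normalising constant from below, and Part III combines them.

# Part I. Properties of the prior and of the loss

## 7 Some elementary properties

Write $Z=\int e^{-sW_1(P,\mu)}\,\Pi_0(dP)$. The triangle inequality gives, for any prior,
$$\Pi_t(dP)\le e^{2sW_1(\mathbb P_t,\mu)}\,Z^{-1}e^{-sW_1(P,\mu)}\,\Pi_0(dP).\tag{7.1}$$

We use Watterson's formula [16] for the Poisson–Dirichlet weights, together with the independence of the locations. For measurable $\phi\ge0$,
$$\mathbb E_{\Pi_0}\sum\phi\big((x_i,w_i)_{i\le n}\big)=\alpha^n\int\phi\cdot\Big(1-\sum_iw_i\Big)^{\alpha-1}\prod_{i=1}^n\frac{dw_i}{w_i}\,G_0(dx_i).\tag{7.2}$$
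The sum is over ordered $n$-tuples of distinct atoms $x_i$ with weights $w_i$. The integral is over $w_i>0$ with $\sum_iw_i<1$.

**Lemma 7.1.** *We have $\Pi_0(R>1/s)\le e^{-cs^2}$ and $\Pi_t(R>1/s)\le e^{-cs^2}$. For fixed $a>0$,*
$$\Pi_0(n(P)\ge aN)\le e^{-(a+o(1))\lambda N}.$$

*Proof.* The first $k=\lfloor s^2/2\rfloor$ stick-breaking weights contribute at most $k\tau\le1/(2s)$ to $R$. The total of the later weights has mean $(\alpha/(1+\alpha))^k$, so Markov's inequality gives the first bound. The second follows from $d\Pi_t/d\Pi_0\le e^{s\sqrt d}$.

Apply (7.2) to the indicator that all $w_i\ge\tau$. The integral over $w_n$, including the factor $(1-\sum_i w_i)^{\alpha-1}$, is at most $1/(\alpha\tau)$. Hence
$$\Pi_0(n(P)\ge n)\le\frac{(\alpha\log(1/\tau))^{n-1}}{\tau\,n!}.$$
Since $\log(1/\tau)\asymp\log N\sim\lambda$, Stirling's formula gives the last bound. ∎

Note that $\lambda N=o(s)$, so the event $R>1/s$ is negligible in all that follows. Off this event, let $P'$ be $P$ conditioned on $\mathcal X(P)$. Then
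$$W_1(P,\mu)\ge W_1(P',\mu)-\sqrt d/s\ge e_{n(P)}-\sqrt d/s.\tag{7.3}$$

**Lemma 7.2.** *Let $B_1,\dots,B_n\subset K$ be disjoint Borel sets. Let $(m_i)$ be a probability vector with $m_i\ge4\tau$, and let $0<b_i\le m_{i+1}/2$ for $i<n$. Let $E$ be the event that $P$ has atoms $x_i\in B_i$ with weights*
$$w_i=m_i+u_i-u_{i-1},\qquad u_0=0,\quad u_i\in[0,b_i]\ \ (1\le i<n),\quad u_n\in(-\tau,0).$$
*Then*
$$\Pi_0(E)\ge\alpha^{n-1}\tau^\alpha n^n\prod_{i\le n}G_0(B_i)\prod_{i<n}b_i.$$

*Proof.* On $E$, each $w_i\ge\tau$ and the other atoms have total mass $|u_n|<\tau$. The tuple is therefore unique, and (7.2) computes $\Pi_0(E)$. The map $u\mapsto w$ has Jacobian $1$, and $\prod_iw_i\le n^{-n}$ by the AM–GM inequality. Integrating over $u$ and $x$ gives the bound. ∎

On $E$, moving the remaining mass to $x_n$ costs at most $\sqrt d\,\tau$. Up to this error, we may take $u_n=0$ when estimating $W_1(P,\mu)$.

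## 8 Energy estimates

Sections 8 and 9 concern $d=2$. Let $h_*\approx0.537$ and $r_*=h_*\sec(\pi/6)\approx0.620$ be the inradius and circumradius of $\mathsf H$. Fix a small absolute constant $D_0\in(0,1)$ such that
$$D(V)<D_0\quad\Longrightarrow\quad B(0,\tfrac12)\subset V\subset B(0,1).\tag{8.1}$$

### 8.1 A single cell

**Lemma 8.1.** *There are absolute constants $\kappa,c>0$ with $3\kappa+c\le1$ such that every convex $k$-gon $V$ with $0$ in its interior satisfies*
$$1+\int_V\Big(\frac2q|y|-3\Big)dy\ge\kappa(6-k)+c\,D(V)^2.$$

*Proof.* **Step 1. A radial primitive.** Cutting $\mathsf H$ into six triangles shows that $\bar r=3q/2$ is the mean of $|y|$ over a side. By convexity, $h_*<\bar r\le(h_*+r_*)/2$. Put
$$g(r)=\frac2q\int_{r_*}^ru(u-\bar r)\,du.$$
This function decreases on $[0,\bar r]$ and then increases, with $g(r_*)=0$ and $g'(r_*)>0$. We have $g(0)>0$ because $\bar r>2r_*/3$. We have $g(h_*)<0$ because
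$$\int_{h_*}^{r_*}u(u-\bar r)\,du=\int_{h_*}^{r_*}(u-\bar r)^2du+\bar r\int_{h_*}^{r_*}(u-\bar r)\,du>0.$$
So $g$ is negative exactly on an interval $(r_-,r_*)$, where $0<r_-<h_*$.

For $0<h\le r_*$, let $\gamma=\arccos(h/r_*)$ and $F(h)=\int_{-\gamma}^\gamma g(h\sec\phi)\,d\phi$. Differentiating and substituting $h\tan\phi=u\sqrt{r_*^2-h^2}$ gives
$$F'(h)=\frac4q\sqrt{r_*^2-h^2}\,\big(S(h)-\bar r\big),\qquad S(h)=\int_0^1\sqrt{h^2(1-u^2)+r_*^2u^2}\,du.$$
Here $S'>0$ and $S(h_*)=\bar r$. Thus $F$ strictly decreases up to $h_*$ and then strictly increases to $F(r_*)=0$. Moreover $F''(h_*)>0$. Set $\kappa=-F(h_*)>0$.

**Step 2. One side.** Suppose a side of $V$ lies on a line at distance $h$ from $0$, and spans the angles $[\phi_1,\phi_2]\subset(-\frac\pi2,\frac\pi2)$, measured from its outer normal. We claim that $I=\int_{\phi_1}^{\phi_2}g(h\sec\phi)\,d\phi$ satisfies
$$I+\kappa\ge c\min\big\{1,\ (h-h_*)^2+(\phi_1+\tfrac\pi6)^2+(\phi_2-\tfrac\pi6)^2\big\}.\tag{8.2}$$

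If $h\ge r_*$, then $I\ge0$ and the claim holds.

If $h<r_-$, the integrand is negative only on two symmetric intervals. If $[\phi_1,\phi_2]$ meets both, it contains the gap between them, so $I\ge F(h)\ge F(r_-)$. Otherwise
$$I\ge\int_{r_-}^{r_*}g(r)\frac{h\,dr}{r\sqrt{r^2-h^2}}\ge\tfrac12F(r_-)\ge F(r_-),$$
because the kernel increases with $h$ and $g<0$ here. As $F(r_-)>-\kappa$, the claim holds.

If $r_-\le h<r_*$, the integrand is nonpositive exactly on $[-\gamma,\gamma]$. Therefore
$$I=F(h)+\int_{[\phi_1,\phi_2]\triangle[-\gamma,\gamma]}|g(h\sec\phi)|\,d\phi.$$
We have $F(h)+\kappa\ge c(h-h_*)^2$, so it remains to treat $h$ near $h_*$. There $|g(h\sec\phi)|\ge c\,\big||\phi|-\gamma\big|$. If $\phi_1\le0\le\phi_2$, the last integral is at least $c\big((\phi_1+\gamma)^2+(\phi_2-\gamma)^2\big)$. Otherwise its domain contains half of $[-\gamma,\gamma]$, and it is at least $c$. Since $|\gamma-\frac\pi6|\le C|h-h_*|$, (8.2) follows.

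**Step 3. Summation.** In polar coordinates,
$$\int_V\Big(\frac2q|y|-3\Big)dy=\sum_{j=1}^kI_j-2\pi g(0).$$
For $V=\mathsf H$ this reads $-1=-6\kappa-2\pi g(0)$. The left side in the lemma therefore equals $\kappa(6-k)+\sum_j(I_j+\kappa)$.

If $k\ne6$, some side has $|\phi_2-\phi_1-\frac\pi3|\ge\frac\pi{21}$, and the sum is at least $c$. If $k=6$, then (8.2) controls the distances $h\sec\phi_2$ to the vertices and the angles $\phi_2-\phi_1$ between them, so the sum is at least $cD(V)^2$. Letting a triangle shrink to $0$ gives $1\ge3\kappa+c$. ∎

### 8.2 Positions and weights together

**Proposition 8.2.** *Assume (H2). There is $c_0>0$ such that, if $R(P)\le1/s$ and $\mathcal X(P)$ avoids $\partial K$, then*
$$sW_1(P,\mu)+\lambda n(P)\ge3\lambda N+c_0\lambda\sum_{x\in\mathcal X(P)}(D_x^2+\omega_x^2)-C\lambda\sqrt N.$$

*Proof.* Write $\mathcal X=\mathcal X(P)$, $n=n(P)$ and $\Lambda=s/\lambda$. By (2.2), $\Lambda f=\frac2q\rho^{3/2}$ and $\Lambda\ell^3=2/Q$.

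**Step 1. Positions.** Let $U_x=\sqrt{\rho(x)}\,(V_x-x)$, and let $k_x$ be its number of sides. Substituting $z=\sqrt{\rho(x)}\,(y-x)$ in each cell gives
$$\Lambda\int\operatorname{dist}(y,\mathcal X)\,d\mu+n-3N=\sum_x\mathcal E_x,\qquad\mathcal E_x=1+\int_{U_x}\Big(\frac2q\zeta^{3/2}|z|-3\zeta\Big)dz.$$
Here $\zeta=\rho(y)/\rho(x)$ satisfies $\zeta\asymp1$ and $|\zeta-1|\le C\ell|z|$. In particular, the integrand is at least $c_1(|z|-r_1)$ for some constants $c_1,r_1>0$.

Suppose $U_x$ contains a point $z_0$ with $|z_0|\ge11r_1$, and let $U'=U_x\cap B(0,r_1)$. By convexity, $U_x$ contains $(z_0+U')/2$. This set has area $|U'|/4$, and the integrand on it is at least $4c_1r_1$. It compensates for the whole negative part of the integral. Hence $\mathcal E_x\ge1\ge\kappa(6-k_x)+cD(U_x)^2$.

For every other cell, replacing $\zeta$ by $1$ changes $\mathcal E_x$ by at most $C\ell|U_x|$, and Lemma 8.1 applies. These errors sum to at most $C\sqrt N$.

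A partition of a square into $n$ convex polygons has $\sum_xk_x\le6n$, by Euler's formula [5, Lemma 9]. By (8.1), at most $C\sqrt N$ cells both meet $\partial K$ and have $D(U_x)<D_0$. All other cells have $D_x\le D(U_x)/D_0$. We conclude that
$$\Lambda\int\operatorname{dist}(y,\mathcal X)\,d\mu+n\ge3N+c\sum_xD_x^2-C\sqrt N.\tag{8.3}$$

**Step 2. The cost of crossing a cell boundary.** Let $\pi$ be an optimal coupling of $\mu$ and $P'$. For $x'\in\mathcal X$, put $\Delta(y,x')=|y-x'|-\operatorname{dist}(y,\mathcal X)\ge0$.

Fix $x$ with $D_x<D_0$. Let $\Gamma_x$ be the set of pairs $(y,x')$ for which exactly one of $y\in V_x$ and $x'=x$ holds. We claim that
$$\Delta(y,x')\ge c\min\{\ell,\operatorname{dist}(y,\partial V_x)\}\qquad\text{on }\Gamma_x.\tag{8.4}$$
Any $x''\in\mathcal X\setminus\{x\}$ has $|x-x''|\ge c\ell$, by (8.1). If $L$ is the bisector of $x$ and $x''$, then
$$\big||y-x''|-|y-x|\big|=\frac{2|x-x''|\operatorname{dist}(y,L)}{|y-x|+|y-x''|}\ge\frac{c\ell\operatorname{dist}(y,L)}{\ell+|y-x|}.$$
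If $y\in V_x$, take $x''=x'$. If $y\notin V_x$, take $x''$ to be the neighbour across a side through which the segment from $x$ to $y$ leaves $V_x$.

In both cases the left side is at most $\Delta(y,x')$, and $\operatorname{dist}(y,L)\ge\frac12\operatorname{dist}(y,\partial V_x)$. In the second case, the latter bound follows from similar triangles and (8.1). Since $|y-x|\le C\ell+\operatorname{dist}(y,\partial V_x)$, we obtain (8.4).

**Step 3. Weights.** Put $p_x=1\wedge N|P'(\{x\})-\mu(V_x)|$, so that $\pi(\Gamma_x)\ge p_x/N$. For small $c$, the points within $cp_x\ell$ of $\partial V_x$ have $\mu$-measure at most $p_x/(2N)$. Hence (8.4) gives $\int_{\Gamma_x}\Delta\,d\pi\ge cp_x^2\ell^3$. Almost every pair lies in at most two of the sets $\Gamma_x$, so
$$\Lambda\Big(W_1(P',\mu)-\int\operatorname{dist}(y,\mathcal X)\,d\mu\Big)\ge c\sum_{D_x<D_0}p_x^2.\tag{8.5}$$

There are at most $CN$ atoms with $D_x<D_0$. Each has $\mu(V_x)=m(x)(1+O(D_x+\ell))$, and thus $\omega_x\le C(p_x+D_x+\ell)$. The other atoms have $\omega_x\le D_x/D_0$. Adding (8.3) and (8.5), and using (7.3), proves the proposition. ∎

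## 9 An entropy estimate

**Proposition 9.1.** *Let $A,N\ge1$ and $n\in\mathbb N$. For $\mathcal X=\{x_1,\dots,x_n\}$, put $D_i^A=\min_{N/A\le\varrho\le AN}D_{x_i}(\varrho)$. For every nonincreasing $\varphi:[0,1]\to[0,\infty)$,*
$$\int_{K^n}\prod_{i=1}^n\varphi(D_i^A)\,G_0(dx_1)\cdots G_0(dx_n)\le\Big(C_A\int_0^1\varphi(r)\,r\,dr\Big)^n.$$

*Proof.* By (H1) we may replace $G_0$ by Lebesgue measure. Divide $K$ into squares of side $a=1/\lceil10\sqrt{AN}\rceil$. Call $i$ *regular* if $D_i^A<D_0$.

**Step 1. Prediction from the left.** Let $i$ be regular, and let $\varrho$ attain the minimum. By (8.1), $x_i$ is alone in its square. Its mirror images in the six sides of its cell belong to $\mathcal X$. They lie within $CD_i^A\varrho^{-1/2}$ of the vertices of a regular hexagon with centre $x_i$ and circumradius $2h_*\varrho^{-1/2}$.

Two consecutive vertices of this hexagon lie at least $h_*\varrho^{-1/2}$ to the left of $x_i$, and they form an equilateral triangle with $x_i$. As $D_0$ is small, there are therefore points $x_{u(i)},x_{v(i)}$ within $C_Aa$ of $x_i$, in columns strictly to its left, such that
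$$|x_i-p_i|\le C_A\,a\,D_i^A.\tag{9.1}$$
Here $p_i$ is the image of $x_{v(i)}$ under rotation by $\pi/3$ about $x_{u(i)}$.

**Step 2. Counting codes.** Assign to each configuration a *code*, consisting of the square of each point, the set $I$ of regular indices, and the pairs $(u(i),v(i))$ for $i\in I$. There are at most $a^{-2n}2^n$ choices for the first two items.

Given these, let $n_i$ be the number of points in the squares within $C_Aa$ of the square of $x_i$. Regular points occupy distinct squares, so $\sum_{i\in I}n_i\le C_An$. The number of choices for the pairs is at most $\prod_{i\in I}n_i^2\le e^{2\sum_{i\in I}n_i}$. Hence at most $(C_Aa^{-2})^n$ codes occur.

**Step 3. Integration.** Fix a code, and extend $\varphi$ by zero beyond $1$. By (9.1), the integrand is at most
$$\prod_{i\notin I}\varphi(D_0)\prod_{i\in I}\varphi\Big(\frac{|x_i-p_i|}{C_Aa}\Big).$$
Integrate each point over its square, taking the columns from right to left. When its turn comes, $x_i$ appears only in its own factor. Each integration therefore contributes at most $C_Aa^2\int_0^1\varphi(r)r\,dr$, uniformly in the remaining points. For $i\notin I$ we have used $\varphi(D_0)\le2D_0^{-2}\int_0^1\varphi(r)r\,dr$. Summing over codes completes the proof. ∎

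# Part II. Analysis of the normalising constant

## 10 Denominator estimates

### 10.1 A first estimate in all dimensions

**Proposition 10.1.** *For every $\theta>0$,*
$$\Pi_0\big(W_1(P,\mu)\le(1+\theta)\epsilon\big)\ge e^{-N\log N-C_\theta N}.$$

*Proof.* By (2.1), some probability measure on $K$ with at most $N$ atoms is within $(1+o(1))\epsilon$ of $\mu$. Fix a small $\eta>0$. Divide $K$ into congruent cubes of side $\asymp\eta N^{-1/d}$, and move each atom to the centre of its cube, merging coincident atoms.

Order the atoms along a path of length at most $CN^{1-1/d}$. Such a path is obtained by traversing a grid of $\asymp N$ cubes in snake order. Let $J=\lceil N/\eta\rceil$. Changing each cumulative weight along the path by at most $1/J$ costs at most $C\eta\epsilon$ in $W_1$.

Round the cumulative weights down to multiples of $1/J$, and discard atoms of weight zero. This leaves $n\le N$ atoms in distinct cubes $B_i$, with weights $m_i\ge1/J$.

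Apply Lemma 7.2 with $b_i=1/(2J)$. On $E$ we have $W_1(P,\mu)\le(1+C\eta)\epsilon$. Since $(n/N)^n\ge e^{-N}$,
$$\Pi_0(E)\ge\alpha^{-1}\tau^\alpha\,(c_\eta n/N^2)^n\ge e^{-C_\eta N}N^{-N}.$$
Choose $\eta$ so that $C\eta\le\theta$. ∎

### 10.2 A refined estimate in the plane

**Proposition 10.2.** *Under (H2),*
$$\Pi_0\big(W_1(P,\mu)\le(1+C/\lambda)\epsilon\big)\ge e^{-\lambda N-CN},\qquad\text{and hence}\qquad Z\ge e^{-3\lambda N-CN}.$$

*Proof.* **Step 1. A patchwork of honeycombs.** Divide $K$ into $\lceil N^{1/4}\rceil^2$ congruent squares. For the square with centre $y_0$, take a tiling by regular hexagons of area $1/\rho(y_0)$ in horizontal rows, and keep the hexagons contained in the square. List all retained hexagons as $H_1,\dots,H_n$, square by square and row by row, with centres $z_i$.

There are $O(N^{3/4})$ rows, and $n=N+O(N^{3/4})$. The uncovered set has area $O(N^{-1/4})$, and each of its points is within $C\ell$ of some $z_i$. Attach these points to a nearest centre. This gives a partition of $K$ into sets $\hat H_i\supset H_i$, up to null sets.

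Let $\eta=\lambda^{-1/2}$. Apply Lemma 7.2 with $B_i=B(z_i,\eta\ell)$ and $m_i=\mu(\hat H_i)\ge c/N$. Take $b_i=\eta/N$ if $H_i$ and $H_{i+1}$ are in the same row, and $b_i=\tau$ otherwise. By (2.2),
$$\Pi_0(E)\ge\tau^{CN^{3/4}}\Big(\frac{c\eta^3}N\Big)^n\ge e^{-\lambda N-CN}.$$

**Step 2. Moving the atoms.** On $E$, first transport $\mu|_{\hat H_i}$ to $x_i$. Central symmetry and the inequality $|y+v|+|y-v|\le2|y|+|v|^2/|y|$ give
$$\int_{H_i}|y-x_i|\,dy\le q|H_i|^{3/2}+C\eta^2\ell^3.$$
On each square, $f$ and $\rho$ are constant up to factors $1+O(N^{-1/4})$. Also $q\int f\rho^{-1/2}=\epsilon$. This transport therefore costs at most $(1+C\eta^2+CN^{-1/4})\epsilon$.

**Step 3. Changing the weights.** For each $i<n$, redirect mass $u_i$ from $x_{i+1}$ to $x_i$. Within a row, take this mass from points $y\in H_{i+1}$ within $C\eta\ell$ of the side shared with $H_i$. These points satisfy $|y-x_i|-|y-x_{i+1}|\le C\eta\ell$. The extra cost is at most $n(\eta/N)\,C\eta\ell\le C\eta^2\epsilon$.

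Transfers between rows and the invisible atoms cost at most $Cn\tau=o(\epsilon/\lambda)$. Thus $W_1(P,\mu)\le(1+C/\lambda)\epsilon$ on $E$. The bound on $Z$ follows from $s\epsilon=2\lambda N$. ∎

# Part III. Analysis of the posterior draws

## 11 First order asymptotics

### 11.1 Proof of (3.3)

If $W_1(P,\mu)\le\epsilon$ and $R(P)\le1/s$, then (7.3) and (2.1) force $n(P)\ge(1-o(1))N$. By Lemma 7.1, the prior mass of the ball is at most $e^{-(1-o(1))\lambda N}$.

For the reverse bound, apply Proposition 10.1 with $\epsilon/(1+\theta)$ in place of $\epsilon$, and let $\theta\downarrow0$. Finally, $\lambda N\sim dQ^d\epsilon^{-d}\log(1/\epsilon)$. ∎

### 11.2 Proof of Theorem 3.1 completed

Write $W=W_1(P,\mu)/\epsilon$, so that $sW_1(P,\mu)=d\lambda NW$. By (3.3), $Z\ge e^{-(d+1+o(1))\lambda N}$. By (7.1), (H1) and (3.3), for fixed $0\le a<b$,
$$\Pi_t(a\le W\le b)\le\exp\big(-(da+b^{-d}-d-1+o(1))\lambda N\big).$$
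Similarly, $\Pi_t(W>3)\le e^{-(2d-1+o(1))\lambda N}$.

The function $a\mapsto da+a^{-d}$ has its unique minimum $d+1$ at $a=1$. Covering $[0,3]\setminus(1-\theta,1+\theta)$ by finitely many short intervals gives $\Pi_t(|W-1|>\theta)\le e^{-c_\theta\lambda N}$.

If $|W-1|\le\theta$ and $R\le1/s$, then (7.3) and (2.1) give $n(P)\ge(1+2\theta)^{-d}N$. In the other direction, Lemma 7.1 and (7.1) give
$$\Pi_t\big(W\ge1-\theta,\ n(P)\ge(1+2d\theta)N\big)\le e^{-(d\theta+o(1))\lambda N}.$$
Since $\theta$ is arbitrary, the theorem follows. ∎

## 12 Crystallisation

### 12.1 Proof of Theorem 3.2 completed

Let $\chi(r)=1+M\,\mathbf 1\{r\le1/(M\sqrt\lambda)\}$, and define
$$\varphi(r)=\chi(r)e^{-c_0\lambda r^2/2},\qquad\Psi(P)=\prod_{x\in\mathcal X(P)}\chi(D_x)\chi(\omega_x)\,e^{c_0\lambda(D_x^2+\omega_x^2)/2}\ge1.$$
The constants below do not depend on $M$. Almost surely on $\{R\le1/s\}$, Proposition 8.2 gives
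$$\Psi(P)\,e^{-sW_1(P,\mu)}\le e^{-3\lambda N+N}\,e^{\lambda n(P)}\prod_x\varphi(D_x)\varphi(\omega_x).\tag{12.1}$$
The function $\varphi$ is nonincreasing, and $\int_0^1\varphi(r)r\,dr\le C/\lambda$. Uniformly in $x$,
$$\int_\tau^1\varphi\Big(1\wedge\Big|\frac w{m(x)}-1\Big|\Big)\frac{dw}w\le4\int_0^{1/2}\varphi(r)\,dr+\varphi(\tfrac12)\log\frac1\tau\le\frac C{\sqrt\lambda}.\tag{12.2}$$

We integrate the product in (12.1) over $\{n(P)=n\}$ using (7.2), dividing by $n!$ for the orderings. The integral over $w_n$, including the factor $(1-\sum_iw_i)^{\alpha-1}$, is at most $(1+M)/(\alpha\tau)$. For the other weights we use (12.2). For the positions we use Proposition 9.1, with $A$ chosen so that $N/A\le\rho\le AN$.

Since $e^\lambda\le N\lambda^{3/2}$, summing over $n$ gives
$$\begin{aligned}\int_{R\le1/s}\Psi\,e^{-sW_1(P,\mu)}\,d\Pi_0&\le e^{-3\lambda N+N}\,\frac{CM\sqrt\lambda}\tau\sum_{n\ge1}\frac{(Ce^\lambda\lambda^{-3/2})^n}{n!}\\&\le Me^{-3\lambda N+CN}.\end{aligned}\tag{12.3}$$

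By (H2), $sW_1(\mathbb P_t,\mu)=o(N)$. Thus (7.1) and Proposition 10.2 give $\int_{R\le1/s}\Psi\,d\Pi_t\le Me^{CN}$. By Markov's inequality and Lemma 7.1, for large $t$ we have $R\le1/s$ and $\log\Psi\le CN$ with probability at least $1-e^{-N}$.

The exponential factors in $\Psi$ now give (3.1). In particular, at most $CN/M^2$ atoms violate an upper bound in (3.2). The factors $\chi$ show that at most $CN/\log(1+M)$ atoms violate a lower bound. ∎

### 12.2 Proof of Theorem 3.4 completed

By (12.3) with $M=2$ and Lemma 7.1, $Z\le e^{-3\lambda N+CN}$. Hence
$$\Pi_0(W_1(P,\mu)\le\epsilon)\le e^{s\epsilon}Z\le e^{-\lambda N+CN}.$$
For the reverse bound, apply Proposition 10.2 with $N'=(1+C'/\lambda)N$ in place of $N$. If $C'$ is large, the corresponding parameters satisfy $(1+C/\lambda')\epsilon'\le\epsilon$ and $\lambda'N'=\lambda N+O(N)$. This proves (3.4). ∎

### 12.3 Proof of Corollary 3.3

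By Theorems 3.1 and 3.2, we may assume (3.1), $R\le1/s$ and $n(P)\sim N$. Call a visible atom *good* if $D_x\vee\omega_x\le\lambda^{-1/4}$, and *bad* otherwise. There are $O(N\lambda^{-1/2})$ bad atoms.

Each good atom has $\int_{V_x}\rho=1+o(1)$ and $P(\{x\})\sim\mu(V_x)$, uniformly. As $\int_K\rho=N$, the good cells cover $K$ up to area $o(1)$, and the good atoms carry mass $1-o(1)$.

Good atoms are $c\ell$-separated and weigh at most $C/N$. For fixed $r$, those within $r\ell$ of a bad atom therefore carry mass $o(1)$. So, with probability tending to one, $Y$ is good and so are all visible atoms within $r\ell$ of $Y$.

After magnification by $\sqrt{\rho(Y)}$, their cells are $o(1)$-close to regular hexagons of unit area centred at the atoms. Adjacent cells share a whole side, and a regular hexagon is determined by one side and the half-plane in which it lies. Induction on the number of steps from $V_Y$ shows that the cells approach a rotated honeycomb on any fixed ball, once $r$ is large enough.

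The rescaled weights of these atoms tend to $1$. The rescaled mass of all invisible atoms is at most $CN/s\to0$. ∎

## 13 Pitman–Yor priors: proof of Theorem 3.5

**Step 1. Prior mass.** Let $k=\lceil s^{1/3}\rceil$ and $J=k^2$. Let $\xi$ be the $\sigma$-stable completely random measure with $\mathbb Ee^{-u\xi(B)}=e^{-JG_0(B)u^\sigma}$, and put $T=\xi(K)$. The Pitman–Yor process is the law of $\xi/T$ after a change of measure with density $T^{-\alpha}/\mathbb ET^{-\alpha}$; see [15].

Divide $K$ into congruent squares $S_1,\dots,S_J$ in snake order. The variables $\xi(S_j)$ are independent and positive stable, with scales $\asymp1$. Their densities are therefore bounded below on each compact subset of $(0,\infty)$, uniformly in $j$ and $J$. Put
$$b=\tfrac12\min f,\qquad u_i=\sum_{j\le i}\big(\xi(S_j)-J\mu(S_j)\big).$$
Given $u_{i-1}\in[0,b]$, the event $u_i\in[0,b]$ requires $\xi(S_i)$ to lie in an interval of length $b$ inside $[b,C]$. Hence all $u_i$ lie in $[0,b]$ with probability at least $e^{-CJ}$.

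On this event $J\le T\le J+b$, so the change of measure has density at least $cJ^{\alpha/\sigma-\alpha}$. The cumulative masses of $\xi/T$ and $\mu$ along the squares differ by at most $C/J$, so $W_1(\xi/T,\mu)\le C/k$. It follows that $Z\ge e^{-Cs^{2/3}}$. By (7.1) and (H2),
$$\Pi_t(dP)\le e^{C_1s^{2/3}}\,e^{-sW_1(P,\mu)}\,\Pi_0(dP).\tag{13.1}$$
Thus $W_1(P,\mu)\le(C_1+2)s^{-1/3}$ outside an event of posterior probability at most $e^{-2s^{2/3}}$.

**Step 2. Disorder.** Suppose $n$ atoms carry at least half the mass of $P$. For small $c$, their $cn^{-1/2}$-neighbourhood has $\mu$-measure at most $\frac14$, so $W_1(P,\mu)\ge cn^{-1/2}/4$. By Step 1, we need only consider $n\ge c_2s^{2/3}$ for some $c_2>0$.

Under the prior, the locations of the $n$ heaviest atoms are i.i.d. from $G_0$. Apply Proposition 9.1 with $N=n$ and $\varphi=1+r^{-2}\mathbf 1_{[0,r]}$, where $r<1$. Here $\int_0^1\varphi(u)u\,du=1$. By Markov's inequality, the count in the theorem is at least $\theta n$ with prior probability at most $(C_Ar^{2\theta})^n$.

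By (13.1), the posterior probability that this happens for some $n\ge c_2s^{2/3}$ is at most
$$e^{C_1s^{2/3}}\sum_{n\ge c_2s^{2/3}}(C_Ar^{2\theta})^n.$$
For sufficiently small $r$ this is at most $e^{-2s^{2/3}}$, which completes the proof. ∎
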